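\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{No Input Field Cools Collectively Decaying Thermal Atoms Faster than the Vacuum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the state of the incoming light can cool $N$ two-level atoms. The atoms
start in a common thermal state and couple collectively, without scattering, to a
Markovian field whose output is discarded. For the Dicke coupling we prove that, at every
time, the atomic state produced by the vacuum majorizes the state produced by any other
input. For general collective couplings the bound is Dicke decay at a rate fixed by a
commutator. With zero Hamiltonian and a suitably aligned initial state, superpositions of
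coherent states approach this bound, while classical light may fail to. We also treat
V-type atoms on the symmetric subspace, and give a weaker bound for every finite-level
system without scattering.
\end{abstract}

\maketitle

\section{Background and Motivation}

Non-classical light changes the way in which atoms relax. A squeezed input, for instance,
slows the decay of one component of the atomic polarization \cite{Gar86}, and the resulting
line narrowing has been seen in circuit QED \cite{Toy16}. Gough, James, Nurdin and Combes
\cite{GJNC} derived the master equations for a system driven by any finite superposition of
continuous-mode coherent states, or \emph{cat state}. Cat states are dense in Fock space, so
these equations describe, to any accuracy, everything that a choice of input state can do.

It is then natural to optimize over the input, and we ask which state of light leaves a
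warm system coldest at a given time. We compare states by majorization:
$\rho\prec\rho'$ means that, for every $k$, the $k$ largest eigenvalues of $\rho$ sum to
no more than those of $\rho'$. In that case the von Neumann entropy and all R\'enyi
entropies of $\rho'$ are at most those of $\rho$. The answer is not evident, since an
input may stimulate emission, carry less noise than the vacuum in some quadratures, and be
entangled across different times.

For a thermal cavity mode the answer is known. The cavity meets a single temporal mode of
the input through a beam splitter, and the solution of the Gaussian optimizer and
majorization conjectures \cite{GHG15,MGH14} shows that the vacuum is optimal. A recent
preprint proves the more general entropy photon-number inequality \cite{EPnI}. There is
also a majorization inequality for one partial swap of two qudits \cite{ADO16}. These
results do not cover atoms in a travelling field, which saturate and so interact with
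infinitely many temporal modes. For finite-level open systems, earlier work fixes the
dissipator and then optimizes the initial state \cite{DMLG16} or the Hamiltonian
\cite{MEDS23,Mal24}, or bounds the speed of purification \cite{ULK14}. Hamiltonian control
includes coherent inputs, but not their superpositions.

Throughout, the scattering matrix is trivial, the system and field are initially
uncorrelated, and the output is discarded. The input is any density operator on Fock
space, with no limit on its energy. We prove the following.
\begin{itemize}
\item[a)] Let $N$ two-level atoms start in a common thermal state and have the Dicke
coupling $L=\sqrt\kappa J_-$ \cite{Dic54}, with $\kappa>0$ and $H=0$. The state produced
by the vacuum majorizes that produced by any input. At nonzero temperature, every input
that is not the vacuum up to time $t$ leaves strictly more entropy at time $t$.
\item[b)] For arbitrary traceless collective couplings and collective Hamiltonians, the
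same bound holds with $\kappa$ given by a commutator. Cat states approach it when $H=0$ and
the initial state is aligned with that commutator.
\item[c)] The majorization in a) also holds on the symmetric subspace of atoms with several
degenerate excited levels, each decaying at the same rate into its own field.
\item[d)] For every finite-level system, the spectrum of $\sum_\nu[L_\nu,L_\nu^\dag]$
limits the speed of cooling, uniformly over all inputs.
\end{itemize}

The main tool is an extended system. In \cite{GJNC} an ancilla is placed upstream of the
system in order to generate the input. Here an ancilla is placed downstream, where it
cannot affect the atoms, and the same ancilla serves for all inputs. It leads to the exact
representation
\begin{equation}
\varrho(t)=\sum_{n=0}^N \mathcal C_n\big(\Pi_n\sigma(t)\Pi_n\big).
\label{eq:basic}
\end{equation}
Here $\sigma(t)$ is the state of a fictitious ensemble, driven by the same light, to which
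ground-state atoms are added one at a time. The projection $\Pi_n$ selects $n$ atoms, and
$\mathcal C_n$ is the optimal cloning map from $n$ to $N$ atoms \cite{Wer98}. We shall see
that no input makes this ensemble grow faster than the vacuum does. A theorem of Lieb and
Solovej on cloning maps \cite{LS14,LS16} then completes the proof.

Several ingredients have precedents. The cloning map plays the part of the amplifier in
\cite{GHG15,MGH14}. Downstream partners that form dark states with a system appear in
\cite{SRZ12}. The loss that we give the ancilla was suggested by the fusion procedure for
integrable models \cite{KRS81}, of which the one-dimensional Dicke model is an example
\cite{RY84}. For vacuum input, (\ref{eq:basic}) is an intertwining of Markov chains of the
kind studied in \cite{DF90}.

Section~\ref{sec:open} recalls the input-output model. Section~\ref{sec:atoms} derives
(\ref{eq:basic}) and the majorization bound. Section~\ref{sec:two} treats two-level atoms,
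with an example in which cat states outperform all classical light.
Section~\ref{sec:general} proves d) and uses it to settle the case of equality in a).

\noindent\textbf{Notation.}
We write $\mathcal D^\star_A\rho=A\rho A^\dag-\frac12(A^\dag A\rho+\rho A^\dag A)$ and
$e_{ij}=\ket i\bra j$. For a Hermitian $D\times D$ matrix $X$ and $0\le x\le D$, put
\[
\Lambda_X(x)=\max\{\tr(X\tau):\ 0\le\tau\le I,\ \tr\,\tau=x\}.
\]
At an integer $x$ this is the sum of the $x$ largest eigenvalues, and it is linear between
integers. It is convex and continuous in $X$. For states, $\rho\prec\rho'$ is equivalent to
$\Lambda_\rho\le\Lambda_{\rho'}$.

\section{Models of Open Quantum Systems}
\label{sec:open}

\subsection{The Input-Output Model}

A finite-level system with parameters $G=(I,L,H)$, coupled to fields $B_1,\dots,B_r$,
evolves by the unitary solution of \cite{HP84}
\begin{equation}
dU=\Big\{\sum_\nu\big(L_\nu dB_\nu^\dag-L_\nu^\dag dB_\nu\big)+\Gamma dt\Big\}U,
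\qquad \Gamma=-iH-\tfrac12\sum_\nu L_\nu^\dag L_\nu .
\label{eq:qsde}
\end{equation}
We call $\Gamma$ the drift, and allow $H$ to be piecewise continuous in time. The
evolution from time $s$ to time $t$ is $U(t,s)$, and the reduced state is
\[
\varrho(t)=\tr_{\rm field}\big[U(t,0)(\rho_0\otimes\rho_{\rm field})U(t,0)^\dag\big].
\]

\subsection{Master Equations for Cat States}
\label{sec:cat}

Let the input be the unit vector $\sum_jw_j\ket{\alpha_j}$, a finite superposition of
coherent states with amplitudes $\alpha_j\in L^2(\mathbb R_+;\mathbb C^r)$. Then
$\varrho=\sum_{jk}w_jw_k^*\varrho^{jk}$, where
$\varrho^{jk}(0)=\langle\alpha_k|\alpha_j\rangle\rho_0$ and
\begin{equation}
\dot\varrho^{jk}=\Gamma\varrho^{jk}+\varrho^{jk}\Gamma^\dag
+\sum_\nu\Big(L_\nu\varrho^{jk}L_\nu^\dag
+\alpha_{j\nu}[\varrho^{jk},L_\nu^\dag]+\alpha_{k\nu}^*[L_\nu,\varrho^{jk}]\Big).
\label{eq:cat}
\end{equation}
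These are the equations of \cite[Sec.~IV\,B]{GJNC}, summed over the channels.

The state $\varrho(t)$ is affine and trace-norm continuous in $\rho_{\rm field}$, and
coherent states span a dense subspace. An upper bound on $\Lambda_{\varrho(t)}$ that holds
for all cat states therefore holds for all inputs.

\subsection{Cascade Connections}
\label{sec:cascade}

Feed the outputs of $G$ into a second system with couplings $L'_\nu$ and Hamiltonian $H'$.
Let the second system have one further coupling $M$, to a separate field in the vacuum
state. By the series product \cite{GJ09}, the cascade has couplings
$L_{T,\nu}=L_\nu+L'_\nu$ and $M$, and drift
\begin{equation}
\Gamma_T=-i(H+H')-\tfrac12\sum_\nu L_{T,\nu}^\dag L_{T,\nu}
-\tfrac12\sum_\nu\big(L_\nu L_\nu'^\dag-L_\nu^\dag L'_\nu\big)-\tfrac12M^\dag M .
\label{eq:series}
\end{equation}
Tracing the second system out of (\ref{eq:cat}) for the cascade returns (\ref{eq:cat})
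for $G$. Thus the second system has no effect on $\varrho(t)$, even if the two systems are
initially entangled.

\section{Collectively Coupled Atoms}
\label{sec:atoms}

\subsection{The Model and the Cooling Bound}

Consider atoms with levels $\ket0,\dots,\ket{d-1}$. We identify the symmetric subspace
$\mathcal H_n$ of $n$ atoms with the $n$-particle space of bosonic modes
$a_0,\dots,a_{d-1}$. A one-atom operator $x$ has the collective form
$x^a=\sum_{ij}x_{ij}a_i^\dag a_j$. The system is $\mathcal H_N$, with $L_\nu=l_\nu^a$ and
$H=h(t)^a$. We assume that, for some $\kappa\ge0$,
\begin{equation}
\sum_\nu\big(l_\nu\otimes l_\nu^\dag-l_\nu^\dag\otimes l_\nu\big)
=\kappa\sum_{i=0}^{d-1}\big(e_{0i}\otimes e_{i0}-e_{i0}\otimes e_{0i}\big).
\label{eq:hyp}
\end{equation}
The term $i=0$ vanishes. So the assumption holds for the \emph{decay couplings}
$l_i=\sqrt\kappa\,e_{0i}$, $i=1,\dots,d-1$, which for $d=2$ give the Dicke model.

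The thermal states are $\theta_\beta\propto\exp(\beta a_0^\dag a_0)$, with
$0\le\beta\le\infty$. Let $\varrho_*(t)$ be the state produced from $\theta_\beta$ by the
decay couplings, with $H=0$ and vacuum input:
\[
\dot\varrho_*=\kappa\sum_{i=1}^{d-1}\mathcal D^\star_{a_0^\dag a_i}\varrho_*,
\qquad\varrho_*(0)=\theta_\beta .
\]

\begin{theorem}
\label{thm:main}
Assume (\ref{eq:hyp}). Let $\rho_0=g\theta_\beta g^\dag$ on $\mathcal H_N$, where $g$
applies the same unitary to every atom. For every collective Hamiltonian, every input
state and every $t\ge0$,
\[
\varrho(t)\prec\varrho_*(t).
\]
\end{theorem}

The rest of this section is the proof. By Section~\ref{sec:cat} we may take the input to
be a cat state.

\subsection{Cloning Maps and Thermal States}

Let $\mathcal R(\sigma)=\sum_ia_i^\dag\sigma a_i$. It maps operators on $\mathcal H_n$ to
operators on $\mathcal H_{n+1}$, and multiplies the trace by $n+d$. With $m=N-n$, the
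cloning map is
\[
\mathcal C_n=\frac{\mathcal R^m}{(n+d)_m},\qquad (x)_m=x(x+1)\cdots(x+m-1).
\]
It commutes with conjugation by collective unitaries. Let $\Omega_n\in\mathcal H_n$ be the
unit vector with all atoms in level $0$, and put
$\omega_n=\mathcal C_n(\ket{\Omega_n}\bra{\Omega_n})$. The theorem of Lieb and Solovej
(\cite{LS14} for $d=2$, and \cite{LS16} for all $d$) states that
\begin{equation}
\mathcal C_n(\sigma)\prec\omega_n\quad\text{for every state $\sigma$ on }\mathcal H_n .
\label{eq:LS}
\end{equation}
Since $\mathcal C_n(\sigma)=\mathcal C_{n+1}(\mathcal R(\sigma)/(n+d))$, it implies
\begin{equation}
\omega_0\prec\omega_1\prec\dots\prec\omega_N .
\label{eq:chain}
\end{equation}

The operator $\mathcal R^m(\ket{\Omega_0}\bra{\Omega_0})$ is $m!$ times the identity on
$\mathcal H_m$. Hence $\omega_n$ is proportional to $a_0^{\dag n}a_0^n$ on $\mathcal H_N$,
and explicitly
\begin{equation}
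\omega_n=\binom{N+d-1}{N-n}^{-1}\binom{a_0^\dag a_0}{n}.
\label{eq:omega}
\end{equation}
Every $\omega_n$ is a nondecreasing function of the same operator $a_0^\dag a_0$. The
binomial theorem gives
\begin{equation}
\theta_\beta=\sum_{n=0}^Np_n(0)\,\omega_n,\qquad
p_n(0)\propto(e^\beta-1)^n\binom{N+d-1}{N-n},
\label{eq:thermal}
\end{equation}
where $p(0)$ is a probability vector, concentrated at $n=N$ if $\beta=\infty$.

\subsection{The Extended System}

The ancilla consists of further bosonic modes $c_0,\dots,c_{d-1}$, holding at most $N$
particles in all. A one-atom operator acts on it by $x^c=-\sum_{ij}x_{ij}c_j^\dag c_i$. We
connect it as in Section~\ref{sec:cascade}, with
\begin{equation}
L'_\nu=l_\nu^c,\qquad H'=h^c,\qquad
M=\sqrt{\kappa(N-m+d)}\;c_0\quad\text{on states with $m$ ancilla particles}.
\label{eq:ancilla}
\end{equation}
Introduce the pair operator $T=\sum_ia_ic_i$. Direct calculation gives
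$[x^a+x^c,T^\dag]=0$ for every $x$. Applying the linear map $x\otimes y\mapsto x^ay^c$ to
(\ref{eq:hyp}) gives
\begin{equation}
\sum_\nu\big(L_\nu L_\nu'^\dag-L_\nu^\dag L'_\nu\big)=-\kappa W,\qquad
W=a_0^\dag c_0^\dag T-T^\dag a_0c_0 .
\label{eq:W}
\end{equation}

We show that the extended system preserves the span of the vectors
\[
\Xi=T^{\dag m}\phi,\qquad\phi\in\mathcal H_n,\quad n+m=N,
\]
where $\phi$ is understood to have an empty ancilla. We have $T\phi=0$ and
$[T,T^\dag]=d+\sum_i(a_i^\dag a_i+c_i^\dag c_i)$. For $k\ge1$ it follows that
\begin{equation}
T\,T^{\dag k}\phi=k(n+d+k-1)\,T^{\dag(k-1)}\phi,\qquad
c_0T^{\dag k}\phi=k\,T^{\dag(k-1)}a_0^\dag\phi .
\label{eq:comm}
\end{equation}
By the first identity,
\[
V_n\phi=\frac{T^{\dag m}\phi}{\sqrt{m!\,(n+d)_m}}
\]
is an isometry from $\mathcal H_n$ into the extended system. Expanding $T^{\dag m}$ and
tracing out the ancilla gives
\begin{equation}
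\tr_{\rm ancilla}\big(V_n\sigma V_n^\dag\big)=\mathcal C_n(\sigma).
\label{eq:stine}
\end{equation}
By the second identity in (\ref{eq:comm}),
\begin{equation}
MV_n=\sqrt{\kappa m}\;V_{n+1}a_0^\dag\quad(n<N),\qquad MV_N=0 .
\label{eq:jump}
\end{equation}

It remains to examine the drift. From (\ref{eq:comm}) and $[a_0,T^\dag]=c_0^\dag$,
\begin{align*}
a_0^\dag c_0^\dag T\,\Xi&=(n+d+m-1)\,c_0^\dag c_0\,\Xi,\\
T^\dag a_0c_0\,\Xi&=(m-1)\,c_0^\dag c_0\,\Xi+m\,T^{\dag m}a_0a_0^\dag\phi .
\end{align*}
Subtracting leaves the term $(n+d)c_0^\dag c_0\Xi$ in $W\Xi$, and this term is not of the
required form. The loss rate in (\ref{eq:ancilla}) was chosen to cancel it:
\begin{equation}
\big(\kappa W-M^\dag M\big)V_n=-\kappa m\,V_n\,a_0a_0^\dag .
\label{eq:key}
\end{equation}

\subsection{The Master Equation for a Growing Ensemble}

Define an open system on $\bigoplus_{n=0}^N\mathcal H_n$ as follows. On every summand it
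has the collective couplings $L_\nu=l_\nu^a$ and Hamiltonian $h^a$, with $\Gamma$ as in
(\ref{eq:qsde}). It also has a vacuum channel that adds a ground-state atom,
\[
\tilde M=\sqrt{\kappa(N-n)}\;a_0^\dag\quad\text{on }\mathcal H_n .
\]
The ranges of the $V_n$ have different ancilla particle numbers, so $V=\bigoplus_nV_n$ is
an isometry. Since $x^a+x^c$ commutes with $T^\dag$, we have $(x^a+x^c)V=Vx^a$. Together
with (\ref{eq:series}), (\ref{eq:W}), (\ref{eq:jump}) and (\ref{eq:key}), this yields
\begin{equation}
L_{T,\nu}V=VL_\nu,\qquad L_{T,\nu}^\dag V=VL_\nu^\dag,\qquad MV=V\tilde M,\qquad
\Gamma_TV=V\big(\Gamma-\tfrac12\tilde M^\dag\tilde M\big).
\label{eq:inter}
\end{equation}
These relations and their adjoints cover every term in (\ref{eq:cat}). Hence, if
$\sigma^{jk}$ solves (\ref{eq:cat}) for the growing ensemble, then $V\sigma^{jk}V^\dag$
solves it for the extended system, whatever the amplitudes $\alpha_j$ and $\alpha_k$.

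Let $\sigma(t)$ be the state of the growing ensemble driven by the given cat state,
starting from
\[
\sigma(0)=\bigoplus_np_n(0)\,g\ket{\Omega_n}\bra{\Omega_n}g^\dag .
\]
By (\ref{eq:thermal}) and (\ref{eq:stine}), the atomic marginal of $V\sigma(0)V^\dag$ is
$\rho_0$. By Section~\ref{sec:cascade}, the atomic marginal of $V\sigma(t)V^\dag$ is then
$\varrho(t)$. Blocks connecting different values of $n$ vanish under the ancilla trace, so
(\ref{eq:stine}) gives the representation (\ref{eq:basic}).

\subsection{Comparison with the Vacuum}

First take the decay couplings, $H=0$, $g=I$ and vacuum input. The couplings annihilate
every $\Omega_n$, so only $\tilde M$ acts. Equation (\ref{eq:basic}) becomes
\begin{equation}
\varrho_*(t)=\sum_np_n(t)\,\omega_n,\qquad
\dot p_n=\gamma_{n-1}p_{n-1}-\gamma_np_n,\qquad\gamma_n=\kappa(n+1)(N-n),
\label{eq:birth}
\end{equation}
with $p_{-1}=0$. The sums $F_n^*=p_0+\dots+p_n$ satisfy
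$\dot F_n^*=-\gamma_n(F_n^*-F^*_{n-1})$, with $F^*_{-1}=0$.

In the general case put $q_n=\tr(\Pi_n\sigma)$ and $F_n=q_0+\dots+q_n$. The projections
$\Pi_n$ commute with $L_\nu$, $L_\nu^\dag$ and $H$. All terms containing the input
amplitudes therefore drop out of $\dot F_n$, and
\[
\dot F_n=-\kappa(N-n)\,\tr\big(a_0a_0^\dag\Pi_n\sigma\big)\ge-\gamma_n(F_n-F_{n-1}).
\]
Here we used $\sigma\ge0$, and $a_0a_0^\dag\le n+1$ on $\mathcal H_n$. The differences
$\Delta_n=F_n-F_n^*$ start at zero and obey
$\dot\Delta_n+\gamma_n\Delta_n\ge\gamma_n\Delta_{n-1}$, with $\Delta_{-1}=0$. Induction on
$n$ gives $F_n\ge F_n^*$ at all times. Consequently
\[
\Lambda_{\varrho(t)}\le\sum_nq_n\Lambda_{\omega_n}
=\Lambda_{\omega_N}-\sum_{n<N}F_n\big(\Lambda_{\omega_{n+1}}-\Lambda_{\omega_n}\big)
\le\sum_np_n\Lambda_{\omega_n}=\Lambda_{\varrho_*(t)} .
\]
The first inequality uses (\ref{eq:basic}), convexity and (\ref{eq:LS}). The second uses
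$F_n\ge F_n^*$ and (\ref{eq:chain}). The last equality holds because, by (\ref{eq:omega}),
one ordered basis puts the eigenvalues of all the $\omega_n$ in decreasing order. This
proves Theorem~\ref{thm:main}.

\section{Two-Level Atoms}
\label{sec:two}

For two-level atoms we need neither the assumption (\ref{eq:hyp}) nor the restriction to
the symmetric subspace.

\subsection{Arbitrary Collective Couplings}
\label{sec:blocks}

Let the system be $(\mathbb C^2)^{\otimes N}$. Let $L_\nu$ and $H$ be the sums over the
atoms of arbitrary traceless one-atom operators $l_\nu$ and $h(t)=h(t)^\dag$. Choose the
basis of $\mathbb C^2$ so that
\begin{equation}
\sum_\nu[l_\nu,l_\nu^\dag]=\kappa\,(e_{00}-e_{11}),\qquad\kappa\ge0 .
\label{eq:kappa}
\end{equation}
Let $J_1,J_2,J_3$ be the total spin, with $J_-=J_1-iJ_2$ the sum of $e_{01}$ over the
atoms. For a one-atom state $\rho_1$, let $\rho_1^\downarrow$ be the diagonal state with
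the same spectrum and the larger eigenvalue on $\ket0$. In this section $\varrho_*$ denotes
the solution of
\[
\dot\varrho_*=\kappa\,\mathcal D^\star_{J_-}\varrho_*,\qquad
\varrho_*(0)=(\rho_1^\downarrow)^{\otimes N}.
\]

\begin{theorem}
\label{thm:two}
Let $\rho_0=\rho_1^{\otimes N}$ and $t\ge0$.
\begin{itemize}
\item[(i)] For every input state, $\varrho(t)\prec\varrho_*(t)$.
\item[(ii)] Suppose that $H=0$ and $\rho_1=\rho_1^\downarrow$. Then $\varrho_*(t)$ is a
limit of states produced at time $t$ by cat-state inputs. For the single coupling
$L=\sqrt\kappa J_-$, it is produced by the vacuum.
\end{itemize}
\end{theorem}

To prove (i), note that $x\otimes y-y\otimes x\mapsto[x,y]$ is a linear isomorphism from
the antisymmetric tensors over $\mathfrak{sl}_2$ onto $\mathfrak{sl}_2$. Thus
(\ref{eq:kappa}) implies (\ref{eq:hyp}).

Now split $(\mathbb C^2)^{\otimes N}$ into orthogonal irreducible spin subspaces. Both
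$U(t,0)$ and $\rho_1^{\otimes N}$ are block diagonal. The weight of each block is constant
in time and depends only on the spectrum of $\rho_1$. A block of spin $j$ is a copy of
$\mathcal H_{2j}$ with $d=2$. If its weight is nonzero, its normalized initial state is
$g\theta_\beta g^\dag$, where $e^\beta$ is the ratio of the eigenvalues of $\rho_1$.
Theorem~\ref{thm:main} applies to each such block. Majorization is preserved by direct sums
with matching weights, which proves (i).

\subsection{Approaching the Bound with Cat States}

The last statement of (ii) is immediate. For the first, divide $[0,t]$ into bins of length
$\delta$. In each bin let $f_\nu$ be the normalized mode of channel $\nu$ with constant
profile. Put these $r$ modes in a fixed cat state $\chi$ of even photon-number parity, and
leave all other modes empty. The product over the bins is again a cat state. We define the
quadratures $R_\mu$ by
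\[
Z=\sum_\nu\big(L_\nu f_\nu^\dag-L_\nu^\dag f_\nu\big)=-i\sum_{\mu=1}^3J_\mu R_\mu .
\]

Within a bin, (\ref{eq:cat}) has constant coefficients, with amplitudes proportional to
$\delta^{-1/2}$. Expand its solution in powers of $\sqrt\delta$ and sum over $j,k$. The
first-order term vanishes by parity. The second-order term is the vacuum dissipator plus a
double commutator weighted by the normally ordered second moments of $\chi$. This sum is
the normally ordered form of
$\frac12\tr_{\rm field}[Z,[Z,\rho\otimes\ket\chi\bra\chi]]$. So one bin acts as
$\mathrm{id}+\delta\mathcal L_\chi+O(\delta^{3/2})$, where
\begin{equation}
\mathcal L_\chi\rho=\sum_{\mu,\mu'}\bra\chi R_{\mu'}R_\mu\ket\chi
\Big(J_\mu\rho J_{\mu'}-\tfrac12J_{\mu'}J_\mu\rho-\tfrac12\rho J_{\mu'}J_\mu\Big).
\label{eq:bin}
\end{equation}
As $\delta\to0$, the state $\varrho(t)$ tends to $e^{t\mathcal L_\chi}\rho_0$.

Up to sign, the commutators $[R_\mu,R_{\mu'}]$ are the components of the tensor
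(\ref{eq:hyp}). They therefore agree with those for the single coupling $\sqrt\kappa J_-$:
\[
[R_2,R_1]=2i\kappa,\qquad[R_3,R_1]=[R_3,R_2]=0 .
\]
If $\kappa>0$, a Bogoliubov transformation makes $(R_2+iR_1)/(2\sqrt\kappa)$ the
annihilator of one mode. It can be chosen so that $R_3$, unless it is zero, is a
quadrature of another mode. Take the vacuum of the first mode and squeeze $R_3$. If
$\kappa=0$, all three quadratures commute and can be squeezed together. In either case we
obtain centered pure Gaussian states for which (\ref{eq:bin}) is arbitrarily close to
$\kappa\mathcal D^\star_{J_-}$.

These Gaussian states are even. Coherent states span a core for the number operator, so
even cat states approximate them together with their second moments. This proves (ii).

\subsection{Illustrative Example}

Take one atom with $H=0$ and $l=u\,e_{01}+v\,e_{10}$, where $u>v>0$, so that
$\kappa=u^2-v^2$. Start from the maximally mixed state. By Theorem~\ref{thm:two}, the
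supremum over all inputs of the length $\xi$ of the Bloch vector at time $t$ is exactly
$1-e^{-\kappa t}$.

Classical light falls short of this. A coherent input only adds a Hamiltonian, which does
not change $\xi$. The dissipator pumps the Bloch vector towards $\ket0$ at rate $\kappa$.
It damps that component at rate $u^2+v^2$, and the other two at rates $(u\pm v)^2/2$. If
$z$ is the cosine of the angle between the Bloch vector and the direction of $\ket0$, then
\begin{align*}
\dot\xi&\le\kappa z-\xi\big[(u^2+v^2)z^2+\tfrac12(u-v)^2(1-z^2)\big]\\
&=\kappa(1-\xi)-\kappa(1-\xi)(1-z)-\tfrac12\xi\big[(u+v)z-(u-v)\big]^2 .
\end{align*}
For $0<\xi<1$ the last two terms cannot both vanish. The maximum over $z\in[-1,1]$ is
therefore a Lipschitz function of $\xi$ that is strictly below $\kappa(1-\xi)$ on $(0,1)$.
By comparison of differential equations, at each $t>0$ all coherent inputs miss
$1-e^{-\kappa t}$ by a common positive margin. By convexity, so do all their statistical
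mixtures.

\section{Arbitrary Finite-Level Systems}
\label{sec:general}

\subsection{A Cooling Bound for All Inputs}

Let $G=(I,L,H)$ be any system of dimension $D$. Put $K=\sum_\nu[L_\nu,L_\nu^\dag]$, and
let $-\zeta$ be its smallest eigenvalue.

\begin{theorem}
\label{thm:general}
For $k=1,\dots,D$, let $x_k$ solve $\dot x_k=\Lambda_K(x_k)$ with $x_k(0)=k$. For every
initial state, every input state and every $t\ge0$,
\[
\Lambda_{\varrho(t)}(k)\le\Lambda_{\rho_0}\big(x_k(t)\big).
\]
In particular $\lambda_{\min}(\varrho(t))\ge e^{-\zeta t}\lambda_{\min}(\rho_0)$. If
$K=0$, then $\varrho(t)\prec\rho_0$.
\end{theorem}

To prove this, fix $t$ and a projection $Q$ of rank $k$, and set
\[
\tau(s)=\tr_{\rm field}\big[\rho_{\rm field}\,U(t,s)^\dag Q\,U(t,s)\big].
\]
Then $0\le\tau(s)\le I$, $\tau(t)=Q$ and $\tr(Q\varrho(t))=\tr(\tau(0)\rho_0)$. For a cat
state, $\tau$ is a linear combination of solutions of the backward equations dual to
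(\ref{eq:cat}). The input amplitudes and $H$ enter these only through commutators, which
have zero trace. Hence
\begin{equation}
\tr\,\tau(s)=k+\int_s^t\tr\big(K\tau(s')\big)\,ds' .
\label{eq:sum}
\end{equation}
By linearity and continuity this identity holds for all inputs.

The integrand is at most $\Lambda_K(\tr\,\tau(s'))$. The function $\Lambda_K$ is Lipschitz
and vanishes at $0$ and $D$, so comparison gives $\tr\,\tau(0)\le x_k(t)\le D$. Since
$\Lambda_{\rho_0}$ is nondecreasing, $\tr(Q\varrho(t))\le\Lambda_{\rho_0}(x_k(t))$.
Maximizing over $Q$ proves the main inequality. On $[D-1,D]$ we have
$\Lambda_K(x)=\zeta(D-x)$, so $x_{D-1}(t)=D-e^{-\zeta t}$, which gives the bound on
$\lambda_{\min}$. If $K=0$, every $x_k$ is constant.

\subsection{Uniqueness of the Vacuum for the Dicke Coupling}

\begin{theorem}
\label{thm:unique}
In Theorem~\ref{thm:two}, let the only coupling be $L=\sqrt\kappa J_-$, with $\kappa>0$.
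Let $H=0$, and let $\rho_1=\rho_1^\downarrow$ be mixed. If $\varrho(t)$ and $\varrho_*(t)$
have the same von Neumann entropy, then the input is the vacuum on $[0,t]$.
\end{theorem}

Each block in Section~\ref{sec:blocks} obeys the majorization bound. Equal entropies
therefore force equal spectra in each block. We work in the block $\mathcal H_N$, and
denote by $\ket y$ its state with $y$ excited atoms. There $K=-2\kappa J_3$, so
$\zeta=\kappa N$ and the kernel of $K+\zeta$ is spanned by $\ket N$. By (\ref{eq:omega})
and (\ref{eq:birth}), the vacuum attains the bound on $\lambda_{\min}$ in
Theorem~\ref{thm:general}. Hence so does the given input.

Let $Q$ project onto a lowest eigenvector of $\varrho(t)$. By (\ref{eq:sum}),
\begin{equation}
e^{\zeta(t-s)}\tr\,\tau(s)=1+\int_s^te^{\zeta(t-s')}\tr\big((K+\zeta)\tau(s')\big)ds'\ge1 .
\label{eq:lower}
\end{equation}
We also have $\lambda_{\min}(\varrho(t))\ge\lambda_{\min}(\rho_0)\,\tr\,\tau(0)$ and
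$\lambda_{\min}(\rho_0)>0$. The integrand in (\ref{eq:lower}) must therefore vanish on
$[0,t]$. So every $\tau(s)$ is supported on $\ket N$, and $Q=\ket N\bra N$.

Write $A_y(s)=\bra NU(t,s)\ket y$, an operator on the field. We have shown that every
vector $\psi$ in the support of $\rho_{\rm field}$ satisfies
\begin{equation}
A_y(s)\psi=0\qquad(y<N,\ 0\le s\le t).
\label{eq:zero}
\end{equation}
Each $A_y(s)$ changes the photon number by a fixed amount. Thus (\ref{eq:zero}) holds for
each fixed-number component of $\psi$, and we may assume that $\psi$ is such a component.
Then $b(s)\psi$, where $b(s)$ is the white-noise annihilator, is a square-integrable
vector function of $s$.

For $s<s'$ the operator $A_y(s')$ commutes with $b(s)$. Letting rational $s'$ decrease to
$s$ in (\ref{eq:zero}) gives $A_y(s)b(s)\psi=0$ for $y<N$ and almost every $s$. To treat
$y=N$, we use the backward form of (\ref{eq:qsde}):
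\[
-\frac{d}{ds}\bra{N,\alpha}U(t,s)\ket{\phi,\psi}
=\bra{N,\alpha}U(t,s)\ket{(\Gamma+\alpha^*(s)L)\phi,\psi}
-\bra{N,\alpha}U(t,s)\ket{L^\dag\phi,b(s)\psi}.
\]
Here $\bra\alpha$ is coherent and $\phi$ is a system vector. The formula is standard for
coherent $\psi$, and extends to our $\psi$ because coherent states span a core for the
number operator. Take $\phi=\ket{N-1}$. By (\ref{eq:zero}) only the last term survives,
and $L^\dag\phi$ is a nonzero multiple of $\ket N$. Letting $\alpha$ range over a countable
dense set gives $A_N(s)b(s)\psi=0$ for almost every $s$.

Finally, the inequality in (\ref{eq:lower}) holds for every input. It says that
\[
\sum_y\|A_y(s)\eta\|^2\ge e^{-\zeta(t-s)}\|\eta\|^2
\]
for all field vectors $\eta$. Taking $\eta=b(s)\psi$ gives $b(s)\psi=0$ for almost every
$s\le t$. So $\psi$ contains no photons in $[0,t]$, which proves
Theorem~\ref{thm:unique}.

\section{Conclusion}

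For thermal atoms with the Dicke coupling, no preparation of the incoming light cools
faster than spontaneous collective decay. This is the atomic counterpart of the Gaussian
majorization theorem, and it holds for every number of atoms, every temperature and every
time. For other collective couplings of two-level atoms, non-classical light can help, but
only up to Dicke decay at the rate $\kappa$ of (\ref{eq:kappa}).

Several questions remain. The proof of Theorem~\ref{thm:main} covers all mixtures of the
states $\omega_n$, but not all passive initial states, and for $d>2$ it covers only the
symmetric subspace. We do not claim that Theorem~\ref{thm:general} is sharp in general.
We have also not treated several ensembles driven by mutually entangled fields, which
would be the next step towards the classical capacity of the channel from light to atoms.

\end{document}
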